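# Fundamental Limits on the Coefficients of the Diagonal Code

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $s$-diagonal code of Wang, Liu, Shroff and Yang computes a linear transform with $n$ data partitions on $m=n+s$ workers. It resists any $s$ stragglers with optimum recovery threshold and optimum computation load, but its coefficients are sampled from a set of $2n^2\binom mn$ real numbers. We study how far this requirement can be reduced, for $n,s\ge2$ and in exact arithmetic. We first give an explicit diagonal code that works for every $n$ and has integer coefficients of magnitude at most $(1+o(1))s$. When $n\ge\log_2s$, no integer diagonal code does better by more than a factor $O(\log^{3/2}s)$. We then show that random sampling succeeds with high probability for every real set of at least $2^{14}m^{12}$ elements. Finally, for the best set of $k$ real numbers, we show that sampling fails with probability $\Theta(\min\{1,ns^2/k^2\})$. The optimum size of the sampling set is therefore $\Theta(s\sqrt n)$.

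## I. Introduction

In this paper, we study which numbers are needed to encode a distributed linear transform $\mathbf y=\mathbf{Ax}$. In coded computation [2], the rows of $\mathbf A$ are split into $n$ blocks, and each of $m=n+s$ workers multiplies one linear combination of the blocks by $\mathbf x$. The master should recover $\mathbf y$ from any $n$ results. When $\mathbf A$ is sparse, the combinations should also involve few blocks.

Wang, Liu, Shroff and Yang [1] showed that at least $n(s+1)$ nonzero coefficients are necessary. Their *$s$-diagonal code* attains this bound by assigning block $j$ to workers $j,\dots,j+s$. The coefficients are drawn independently from a finite set $S$, and the analysis in [1, Theorem 3] gives success probability at least $1/2$ when

$$|S|\ge 2n^2\binom mn. \tag{1}$$

This size is exponential when a constant fraction of the workers straggle. With integer data, the length of the coefficients is added to each stored entry and each returned result. This leads to our main question:

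*How small can the coefficients of a diagonal code be? If they are sampled at random, how small can the set $S$ be?*

Later sparse schemes such as [3] draw their coefficients from a continuous distribution. The convolutional scheme of [4] can use unit coefficients, but its workers may store more than a $1/n$ fraction of $\mathbf A$. For the diagonal code itself, there are two classical choices. The coefficients of $(1+x)^s$ work by Descartes' rule of signs, but they grow exponentially in $s$. Their residues modulo a prime $p\ge m$ also work [5], and the GM-MDS theorem [6], [7] gives a similar field size for every admissible support pattern. These choices have magnitude $O(\min\{m,2^s\})$. For *dense* random matrices with entries from an interval of integers, Karingula and Lovett [8] showed that an interval of polynomial length suffices. Their theorem does not cover band matrices or arbitrary sets $S$.

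We obtain the following bounds for $n,s\ge2$.

| Coefficients | Quantity | Sufficient | Necessary |
|---|---|---|---|
| Chosen integers | largest magnitude | $(1+o(1))s$ | $\Omega(s/\log^{3/2}s)$, if $n\ge\log_2 s$ |
| Sampled, guarantee for every $S\subset\mathbb R$ | size of $S$ | $O(m^{12})$ | $\Omega(ns^2)$ |
| Sampled from the best $S\subset\mathbb R$ | size of $S$ | $O(s\sqrt n)$ | $\Omega(s\sqrt n)$ |

The first line is achieved by the *residue code*, which reduces the binomial coefficients modulo a prime just above $2s$. The resulting code fails over the finite field once $m$ exceeds this prime, yet it works over the reals for every $m$. The underlying fact is that a sparse polynomial has few $p$-adic zeros near $1$. It is due to Lenstra [9] (see also [10]), and we give a direct proof of the case we need. The lower bound adapts an argument of Konyagin and Sudakov [11].

The other two lines concern the random construction of [1] without any change. To cover all $\binom mn$ straggler sets, they need singularity estimates far below the Schwartz–Zippel bound. For an arbitrary set, we reduce each failure to a minimal dependence among a few random vectors and bound its probability using the order of the real line. For an algebraically independent set, we reveal the coefficients in rounds, each of which raises the rank with constant probability.

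## II. Problem Formulation

Throughout, $n,s\ge2$ and $m=n+s$. All implied constants are absolute. Define the band

$$\mathcal B=\{(i,j):1\le j\le n,\ j\le i\le j+s\}.$$

**Definition 1** *(Diagonal code [1]).* An $s$-diagonal code is a matrix $\mathbf M=[m_{ij}]\in\mathbb R^{m\times n}$ that vanishes outside $\mathcal B$. Worker $i$ returns $\sum_jm_{ij}\mathbf A_j\mathbf x$. The code *achieves the recovery threshold $n$* if every $n$ rows of $\mathbf M$ are linearly independent.

Such a code has the optimum computation load $n(s+1)$.

**Definition 2** *(Height and failure probability).* The *height* of an integer code is $\max|m_{ij}|$. For a finite set $S\subset\mathbb R$, draw the entries in $\mathcal B$ independently and uniformly from $S$. We write $P_f(S)$ for the probability that this code does not achieve the recovery threshold $n$.

We will use the following form of Definition 1, where $\|\cdot\|_0$ counts nonzero entries.

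**Lemma 1.** *A code achieves the recovery threshold $n$ if and only if $\|\mathbf Mv\|_0\ge s+1$ for all $v\ne0$.*

Indeed, $\|\mathbf Mv\|_0\le s$ holds exactly when some $n$ rows annihilate $v$.

For an interval of columns $W=[a,b]$, let $W^+=[a,b+s]$ be the rows that meet it. We write $\mathbf M[R,W]$ for the submatrix with rows $R$ and columns $W$.

## III. Residue Code and its Near Optimality

In this section, we first bound the height from below. We then construct a code that meets the bound up to a polylogarithmic factor.

### A. Fundamental Limit on the Height

**Theorem 1** *(Lower bound on the height).* *If $n\ge\log_2s$, every integer $s$-diagonal code that achieves the recovery threshold $n$ has height at least*

$$\frac{3s}{16\lceil\log_2s\rceil^{3/2}}.$$

The proof is in Appendix A. It shows that small coefficients force too many cancellations in a signed sum of neighboring columns.

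### B. Residue Code

**Definition 3** *(Residue code).* Let $p$ be the least prime greater than $2s$. For $0\le i\le s$, let $g_i$ be the integer with

$$g_i\equiv\binom si\pmod p,\qquad |g_i|\le\frac{p-1}2.$$

The residue code has $m_{ij}=g_{i-j}$ for $(i,j)\in\mathcal B$.

**Example 1.** For $s=5$ we have $p=11$, and each column carries the coefficients

$$(1,\ 5,\ -1,\ -1,\ 5,\ 1).$$

Modulo $11$, the corresponding polynomial divides $1+x^{11}$, so the code fails over $\mathbb F_{11}$ as soon as $m\ge12$. Over the reals, the next theorem shows that it resists five stragglers for every $n$. In comparison, (1) asks for $42{,}504{,}000$ values at $n=20$.

### C. Near Optimality of the Residue Code

**Theorem 2** *(Residue code).* *For every $n$, the residue code achieves the recovery threshold $n$. Its height is less than $2s$, and is at most $(1+o(1))s$ as $s\to\infty$.*

*Proof.* The height bounds follow from Bertrand's postulate and the prime number theorem.

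Let $g(x)=\sum_ig_ix^i$, which is monic of degree $s$. The vector $\mathbf Mv$ lists the coefficients of $g(x)\sum_jv_jx^{j-1}$. A singular integer matrix has a rational kernel vector. It therefore suffices to show that, for any distinct integers $e_0,\dots,e_{s-1}\ge0$, the monomials $x^{e_l}$ are linearly independent in $\mathbb Q[x]/(g)$.

Let $\mathbb Z_{(p)}$ be the ring of rationals whose denominators are prime to $p$. Put $\mathcal R=\mathbb Z_{(p)}[x]/(g)$ and $\pi=-x-1$. Then $1,\pi,\dots,\pi^{s-1}$ is a basis of $\mathcal R$. Since $g\equiv(1+x)^s\pmod p$, we have $\pi^s\in p\mathcal R$. For $h\ge s$, the exponent of $p$ in $h!$ is strictly less than $h/(p-1)\le h/(2s)\le\lfloor h/s\rfloor$. Hence

$$\pi^h/h!\in p\mathcal R\qquad\text{for all }h\ge s. \tag{2}$$

Let $E=\max_le_l$. For $0\le e\le E$,

$$(-x)^e=\sum_{h=0}^Ee(e-1)\cdots(e-h+1)\,\frac{\pi^h}{h!}.$$

For $0\le l<s$, take the divided difference of both sides at the nodes $e_0,\dots,e_l$. This gives a rational combination of our monomials,

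$$w_l=\sum_{h=0}^Eb_{lh}\frac{\pi^h}{h!}.$$

The divided difference of $e^d$ is the complete homogeneous symmetric polynomial of degree $d-l$ in the nodes, and is zero for $d<l$. Thus the $b_{lh}$ are integers, $b_{lh}=0$ for $h<l$, and $b_{ll}=1$. By (2), $w_l\in\mathcal R$ and

$$w_l\equiv\frac{\pi^l}{l!}+\sum_{l<h<s}b_{lh}\frac{\pi^h}{h!}\pmod{p\mathcal R}.$$

The coordinate matrix of $w_0,\dots,w_{s-1}$ is therefore triangular modulo $p$ with nonzero diagonal, so its determinant is nonzero. The $s$ monomials span a space of dimension $s$, and the theorem follows. ∎

By Theorems 1 and 2, the optimum length of an integer coefficient is $\log_2s+O(\log\log s)$ bits as $s\to\infty$, uniformly in $n\ge\log_2s$.

## IV. Random Code: From Exponential to Polynomial Sets

### A. Fundamental Limits on Random Sampling

Two adjacent columns meet $s+2$ rows and share $s$ of them. Suppose that two shared rows are proportional on these columns. Then a nontrivial combination of the columns has at most $s$ nonzero entries, and the code fails by Lemma 1. This gives the following bounds, proved in Appendix B.

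**Theorem 3** *(Lower bounds on the set size).* *Every set $S$ of $k$ real numbers satisfies*

$$P_f(S)\ge1-\exp\!\left(-\frac{ns^2}{12k^2}\right).$$

*For $S=\{2,4,\dots,2^k\}$, we have $P_f(S)\ge1-\exp(-ns^2/(24k))$.*

### B. Sampling from an Arbitrary Set

Like (1), the next result assumes nothing about the real set $S$ except its size.

**Theorem 4** *(Every set of polynomial size suffices).* *If $S\subset\mathbb R$ is finite and $|S|\ge2^{14}m^{12}$, then $P_f(S)\le1/m^2$.*

Call a family of vectors a *circuit* if it is linearly dependent and every proper subfamily is independent. The main step is the following estimate.

**Lemma 2** *(Random circuits).* *Let $S$ be a set of $k$ real numbers and let $V$ be a real vector space of dimension $\delta\ge1$. For $l=1,\dots,\delta$, let $T_l:\mathbb R^{d_l}\to V$ be a surjective affine map and let $x_l$ be uniform in $S^{d_l}$, independently. Then*

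$$\mathbb P\big(T_1x_1,\dots,T_\delta x_\delta\text{ form a circuit}\big)\le\left(\frac{2^{10}\delta}{k}\right)^{(\delta+1)/4}.$$

Its proof, in Appendix C, uses the swapping method of Kahn, Komlós and Szemerédi [12], in the form given by Tao and Vu [13]. We replace their Fourier estimate by a cell decomposition of the kind used for point–hyperplane incidences [14].

Appendix D attaches an integer $\delta$ to each minimal failure of the code. At most $m^{3\delta+1}$ possible failures have a given $\delta$, and each produces a circuit as in Lemma 2. A union bound then gives Theorem 4.

### C. Sampling from the Best Set

Suppose that the elements of $S$ are algebraically independent over $\mathbb Q$. This holds almost surely for independent Gaussian samples. If $k$ is much larger than $n^2s^2$, all coefficients are likely to be distinct, and then the code works. The next theorem goes down to $k$ of order $s\sqrt n$, where each value is used on the order of $\sqrt n$ times on average.

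**Theorem 5** *(Algebraically independent sets).* *If $S$ consists of $k$ algebraically independent real numbers, then $P_f(S)=O(ns^2/k^2)$.*

The proof is in Appendix E. Together with Theorem 3, it shows that the obstruction from adjacent columns determines the failure probability up to a constant factor.

**Corollary 1** *(Optimum set size).* *For all $n,s\ge2$ and $k\ge1$,*

$$\min_{S\subset\mathbb R,\ |S|=k}P_f(S)=\Theta\!\left(\min\left\{1,\frac{ns^2}{k^2}\right\}\right).$$

*In particular, the smallest set with $P_f(S)\le1/2$ has $\Theta(s\sqrt n)$ elements.*

Only finitely many nonzero polynomials in the elements of $S$ must avoid zero in Theorem 5. The set in Corollary 1 can therefore be taken to consist of integers, although these may be large.

**Remark 1.** Corollary 1 is tight up to constants. The first two lines of the table have gaps, and Theorem 4 improves on (1) only when $\min\{n,s\}$ exceeds a constant. We also do not determine the least number of *distinct* coefficients in a deterministic diagonal code. The argument of Section IV-A shows that it is at least $\sqrt s$, and the residue code uses at most $\lfloor s/2\rfloor+1$. None of our results bounds the condition number of decoding.

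## Appendix

### A. Proof of Theorem 1

Let $H\ge1$ be the height and put $t=\lceil\log_2s\rceil\le n$. The first $t$ columns meet $s+t$ rows. By Lemma 1, a nonzero vector in $\mathbb R^t$ is orthogonal to at most $t-1$ of these rows.

Let $a\in\mathbb Z^t$ be one such row, and let $\epsilon,\epsilon'$ be independent and uniform in $\{0,1\}^t$. The variance of $a\cdot\epsilon$ is at most $tH^2/4$. By Chebyshev's inequality, $a\cdot\epsilon$ lies within $H\sqrt t$ of its mean with probability at least $3/4$. This range contains at most $3H\sqrt t$ integers. The Cauchy–Schwarz inequality gives

$$\mathbb P\big(a\cdot(\epsilon-\epsilon')=0,\ \epsilon\ne\epsilon'\big)\ge\frac{3}{16H\sqrt t}-2^{-t}.$$

Summing over $s$ of the rows and using $s2^{-t}\le1$, we obtain

$$\frac{3s}{16H\sqrt t}-1\le t-1.$$

The theorem follows. ∎

### B. Proof of Theorem 3

Consider $s$ independent, identically distributed samples from a set of at most $q$ values. By Maclaurin's inequality, they are most likely to be distinct under the uniform distribution. Hence they are distinct with probability at most $\exp(-\binom s2/q)$.

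For the code to succeed, the $s$ pairs of entries shared by columns $2l-1$ and $2l$ must be pairwise non-proportional. These events are independent for $l=1,\dots,\lfloor n/2\rfloor$. In general the pairs take $q=k^2$ values and must be distinct. For $S=\{2,\dots,2^k\}$, their ratios take at most $q=2k$ values and must be distinct. In both cases,

$$1-P_f(S)\le\exp\!\left(-\left\lfloor\frac n2\right\rfloor\binom s2\frac1q\right)\le\exp\!\left(-\frac{ns^2}{12q}\right).\qquad∎$$

### C. Proof of Lemma 2

By conditioning on all but $\delta$ suitable coordinates of each $x_l$, we may assume that each $T_l$ is a bijection. Write $\xi_l=T_lx_l$. If $\delta=1$, a circuit means $\xi_1=0$, which has probability at most $1/k$. We may thus assume $\delta\ge2$, and also $k>2^{10}\delta$, since the bound is otherwise trivial. Put

$$\gamma=\sqrt{\delta/k},\quad r=\lceil\sqrt{k\delta}\rceil,\quad j=\lfloor\delta/2\rfloor,\quad\alpha=(r/k)^{\delta-j+1},\quad\beta=2\delta/r.$$

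Both $r/k$ and $\beta$ are at most $2\gamma<1$.

A circuit $\xi_1,\dots,\xi_\delta$ spans a hyperplane $\Pi$ of $V$. Define $p(\Pi)=\max_l\mathbb P(\xi_l\in\Pi)$, and note that $p(\Pi)\le1/k$.

**Case 1: $p(\Pi)\le2\alpha$.** In a circuit, $\xi_1,\dots,\xi_{\delta-1}$ already determine $\Pi$. Revealing $\xi_\delta$ last shows that these hyperplanes contribute at most $2\alpha$ in total.

**Case 2: $p(\Pi)>2\alpha$.** Let $f:[0,1)\to S$ be the nondecreasing function that takes each value on an interval of length $1/k$. Applied coordinatewise, $f$ maps a uniform point of $[0,1)^\delta$ to a uniform point of $S^\delta$. Divide $[0,1)^\delta$ into $r^\delta$ half-open cubes of side $1/r$.

For each $l$, define auxiliary vectors $\zeta^l_1,\dots,\zeta^l_j$, independent of the $\xi$'s, as follows. Choose one cube uniformly, choose $j$ independent uniform points in it, and apply $T_l\circ f$ to them.

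Fix $\Pi$ and an index $l$ that attains $p=p(\Pi)$. For a cube $Q$, let $q_Q$ be the probability that $T_lf(\omega)\in\Pi$ for $\omega$ uniform in $Q$. The average of $q_Q$ over the cubes is $p$.

We claim that $q_Q>0$ for at most a fraction $\beta$ of the cubes. The set $T_l^{-1}\Pi$ has an equation $a\cdot x=b$ with $a\ne0$. Choose $\epsilon\in\{\pm1\}^\delta$ with $\epsilon_ia_i\ge0$ for all $i$. Partition the cubes into maximal chains in the direction $\epsilon$. There are $r^\delta-(r-1)^\delta\le\delta r^{\delta-1}$ chains. Take two points whose cubes are at least two steps apart on a chain. Their $i$th coordinates differ by more than $1/r\ge1/k$ in the direction $\epsilon_i$, so the points give different values of $a\cdot f(\omega)$. Each chain therefore has at most two cubes with $q_Q>0$, which proves the claim.

Inside a cube, the coordinates of $f(\omega)$ are independent, and each takes any given value with probability at most $r/k$. On an affine subspace of dimension at most $j-1$, some $j-1$ coordinates determine the others. Such a subspace thus has conditional probability at most $\alpha$.

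Let $\mathcal E$ be the event that $\zeta_1^l,\dots,\zeta_j^l$ are linearly independent and lie in $\Pi$. Revealing these vectors one at a time, and then using the claim with Hölder's inequality, gives

$$\mathbb P(\mathcal E)\ge\mathbb E_Q\,(q_Q-\alpha)_+^j\ge\beta^{1-j}(p-\alpha)^j\ge\beta^{1-j}(p/2)^j. \tag{3}$$

Suppose that $\mathcal E$ holds and the $\xi$'s span $\Pi$. Then some subfamily $\xi_I$ with $|I|=\delta-1-j$ extends the $\zeta^l$'s to a basis of $\Pi$. The remaining $j+1$ vectors also lie in $\Pi$. By independence,

$$\mathbb P(\xi\text{ spans }\Pi)\,\mathbb P(\mathcal E)\le p^{j+1}\sum_I\mathbb P(\zeta^l,\xi_I\text{ span }\Pi).$$

With (3) and $p\le1/k$, this yields

$$\mathbb P(\xi\text{ spans }\Pi)\le\frac{2^j\beta^{j-1}}k\sum_I\mathbb P(\zeta^l,\xi_I\text{ span }\Pi).$$

For fixed $l$ and $I$, the events on the right are disjoint as $\Pi$ varies. There are at most $\delta2^\delta$ pairs $(l,I)$. Case 2 therefore contributes at most $4^\delta\beta^{j-1}\gamma^2\le4^\delta(2\gamma)^{j+1}$.

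Both $j+1$ and $\delta-j+1$ are at least $(\delta+1)/2$. The two cases sum to at most

$$(2+4^\delta)(2\gamma)^{(\delta+1)/2}\le(32\gamma)^{(\delta+1)/2},$$

which is the stated bound. ∎

### D. Proof of Theorem 4

Let $k=|S|$. Some entry in the band is zero with probability at most $n(s+1)/k\le1/(2m^2)$. It remains to bound the probability that the code fails while all these entries are nonzero.

Call an interval $W$ of columns *bad* if some $v\ne0$ supported in $W$ has $\|\mathbf Mv\|_0\le s$. Equivalently, $\mathbf M[R,W]$ is singular for some $R\subset W^+$ with $|R|=|W|$. If the code fails, it has a minimal bad interval $W$. Shift the indices so that $W=[1,t]$, and let $R=\{i_1<\dots<i_t\}$ be any set for which $\mathbf M[R,W]$ is singular.

**Step 1: The rows of $\mathbf M[R,W]$ form a circuit.** By minimality, a nonzero kernel vector $v$ has $v_1\ne0$ and $v_t\ne0$. Hence $\mathbf Mv$ is nonzero in rows $1$ and $t+s$, and neither row belongs to $R$. This holds for every singular choice of $R$. If $t-1$ rows of $\mathbf M[R,W]$ were dependent, adding row $1$ to them would give a contradiction.

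Define the *offsets* $c_l=i_l-l$. They are nondecreasing and lie in $[1,s-1]$. Of the $s$ rows in $W^+\setminus R$, exactly $c_l$ come before $i_l$ and $s-c_l$ come after it. Let $\delta\ge1$ be the largest integer such that at least $\delta$ indices satisfy

$$\delta\le c_l\le s-\delta.$$

Let $L$ be the first $\delta$ such indices, and put

$$Z=\{v\in\mathbb R^W:(\mathbf Mv)_{i_l}=0\text{ for all }l\notin L\}.$$

By Step 1, $\dim Z=\delta$.

**Step 2: For $l\in L$, no nonzero $v\in Z$ vanishes on $[i_l-s,i_l]\cap W$.** Suppose that $v\in Z$ vanishes there. Write $v=v'+v''$, where $v'$ is supported before these columns and $v''$ after them. Then $\mathbf Mv'$ is supported before row $i_l$, and $\mathbf Mv''$ after it. Since $v\in Z$,

$$\|\mathbf Mv'\|_0\le c_l+\delta-1<s,\qquad\|\mathbf Mv''\|_0\le s-c_l+\delta-1<s.$$

Both vectors are supported in proper subintervals of $W$, so both are zero by minimality.

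**Step 3: The probability of one failure.** Fix $(W,R)$, which determines $\delta$ and $L$. Condition on the rows $i_l$ with $l\notin L$, which determine $Z$. For $(W,R)$ to arise as above, $Z$ must have dimension $\delta$ and the property in Step 2. Assume that it does.

For $l\in L$, the coordinate functionals $v\mapsto v_j$ with $j\in[i_l-s,i_l]\cap W$ then span the dual space $Z^*$. The restriction of row $i_l$ to $Z$ is thus the image of its random entries under a surjective linear map to $Z^*$. By Step 1, these $\delta$ restrictions must form a circuit. Lemma 2 bounds the probability of this by $(2^{10}\delta/k)^{(\delta+1)/4}$.

**Step 4: The number of failures.** The pair $(W,R)$ is determined by the first column of $W$ and the multiset of offsets. By the maximality of $\delta$, at most $\delta$ offsets lie in $[\delta+1,s-\delta-1]$. The others, at most $n$ in number, take at most $2\delta$ values. Since $2\delta\le s$ and $\delta\le n$, the number of pairs with a given $\delta$ is at most

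$$n\binom{s+\delta}{\delta}\binom{n+2\delta}{2\delta}\le\frac{m^{3\delta+1}}{\delta!\,(2\delta)!}\le\frac{m^{3\delta+1}}{\delta^\delta}.$$

Combining Steps 3 and 4, and using $k\ge2^{14}m^{12}$,

$$P_f(S)\le\frac1{2m^2}+\frac1{m^2}\sum_{\delta\ge1}\left(\frac{2^{10}m^{12}}k\right)^{(\delta+1)/4}\le\frac1{m^2}.\qquad∎$$

### E. Proof of Theorem 5

We use a standard rank criterion. Its single-entry case underlies the matrix completion algorithm of [15].

**Lemma 3.** *Let $X$ and $P$ be matrices over a field $K$. If $u^TX=0$, $Xv=0$ and $u^TPv\ne0$, then the rank of $X+zP$ over $K(z)$ exceeds the rank of $X$.*

*Proof.* Let $\rho$ be the rank of $X$. Choose bases in which $X=\operatorname{diag}(I_\rho,0)$ and both $u$ and $v$ are the $(\rho+1)$st unit vector. The leading minor of order $\rho+1$ of $X+zP$ is $z\,u^TPv$ plus terms of higher degree in $z$. ∎

Put $k_0=\lfloor k/4\rfloor$ and $T=\lfloor2^{-19}k_0\rfloor$. We may assume $T\ge144s\sqrt n$, since otherwise $ns^2/k^2=\Omega(1)$ and there is nothing to prove.

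A coloring of $\mathcal B$ defines a symbolic band matrix with one indeterminate for each color. We continue to denote it by $\mathbf M$ and take ranks over the field of rational functions. Refining a coloring cannot lower the rank of a submatrix. Since $S$ is algebraically independent, the sampled code has the same ranks as the symbolic matrix colored by the sampled values.

Fix a map from $S$ onto $\{1,\dots,k_0\}\times\{0,1\}^2$ whose fibers have one or two elements. It gives each position a *base color* and two bits. Let $\sigma_0$ color by the base color, $\sigma_1$ by the base color and the first bit, and $\sigma_2$ by all three. Each base color has probability at most $2/k_0$. Given $\sigma_{b-1}$, the $b$th bits are independent, and each takes either value with probability at least $1/3$. It suffices to show that, except with probability $O(ns^2/k^2)$, every $n$ rows are independent under $\sigma_2$.

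**Step 1: Knots contain many base colors.** A *knot* is a nonempty set $F=\mathcal B\cap(R\times C)$ with two properties:

- each row of $R$ and each column of $C$ contains at least two positions of $F$;
- $C$ lies in an interval of at most $4|F|$ columns.

Call $\sigma_0$ *spread* if every knot $F$ contains more than $\min\{|F|/2,T\}$ base colors.

A knot of size $N$ has $N\ge4$ and $|R|\le N/2$. Choosing its first column, its column set and its row set shows that the number of such knots is at most

$$n\,2^{4N}\left(\frac{2e(4N+s)}N\right)^{N/2}.$$

Let $d=\min\{\lfloor N/2\rfloor,T\}$. A given knot contains at most $d$ base colors with probability at most

$$\binom{k_0}d\left(\frac{2d}{k_0}\right)^N\le\left(\frac{4ed}{k_0}\right)^{N/2}.$$

The product of these two bounds is at most $n\theta_N^{N/2}$, where $\theta_N=2^{16}(d+s)/k_0$. Since $d,s\le T$, we have $\theta_N\le1/4$. Therefore

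$$\mathbb P(\sigma_0\text{ is not spread})\le n\sum_{N\ge4}\left(\frac{2^{16}(N+s)}{k_0}\right)^22^{-(N-4)}=O\!\left(\frac{ns^2}{k^2}\right). \tag{4}$$

From now on, fix a spread $\sigma_0$.

**Step 2: Raising the rank.** Let $X=\mathbf M[R,W]$ under some refinement of $\sigma_0$. A *kernel pair* consists of nonzero vectors $u,v$ with $u^TX=0$ and $Xv=0$. Put

$$F(u,v)=\mathcal B\cap(\operatorname{supp}u\times\operatorname{supp}v).$$

The kernel equations show that no row or column contains exactly one position of $F(u,v)$.

No color occurs exactly once in $F(u,v)$ either. Otherwise its indicator matrix $P$ would satisfy $u^TPv\ne0$. But $X+zP$ only translates one indeterminate, so it has the same rank as $X$, contradicting Lemma 3. It follows that $F(u,v)$ contains at most $|F(u,v)|/2$ base colors. Since $\sigma_0$ is spread,

$$\text{if }F(u,v)\text{ is a knot, it contains more than }T\text{ base colors.} \tag{5}$$

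**Claim.** *Fix $b\in\{1,2\}$, $\sigma_{b-1}$, $R$ and $W$. Suppose that under every refinement of $\sigma_{b-1}$, the matrix $X=\mathbf M[R,W]$ has rank at least $|R|-s$, and either has independent rows or has a kernel pair for which $F(u,v)$ is a knot. Then its rows are independent under $\sigma_b$, except with probability at most $e^{-T/18}$.*

To prove the claim, reveal the $b$th bits in rounds, one base color per round, and refine the coloring accordingly. Suppose that fewer than $T$ rounds have passed and the rows are still dependent. Choose a kernel pair that gives a knot. By (5), the knot has a position $(i,j)$ whose base color has not been used. Reveal the bits of that base color.

Let $P$ be the indicator matrix of the positions that had the same color as $(i,j)$ before this round and received bit $1$. Changing the bit at $(i,j)$ changes $u^TPv$ by $\pm u_iv_j\ne0$. Hence $u^TPv\ne0$ with conditional probability at least $1/3$. The matrix $X+zP$ is a specialization of the refined matrix, so in that event the rank increases by Lemma 3.

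At most $s\le T/6$ increases are needed. By Hoeffding's inequality, $T$ rounds fail to provide them with probability at most $\mathbb P(\mathrm{Bin}(T,1/3)\le T/6)\le e^{-T/18}$. This proves the claim.

We apply the claim twice, using the following observation. Each column has $s+1$ consecutive nonzero entries, so $u^T\mathbf M[W^+,W]=0$ is a recurrence that can be solved in both directions. Thus

$$\text{a nonzero solution }u\text{ cannot vanish on }s\text{ consecutive rows of }W^+. \tag{6}$$

**Step 3: The first bits.** Let $|W|=t\le s$, and let $R\subset W^+$ with $|R|\le t/2$. Suppose that the rows of $X=\mathbf M[R,W]$ have a dependence $u$. The right kernel of $X$ has dimension at least $t/2$, so it contains a vector $v$ with $\|v\|_0\ge t/2$. Extend $u$ by zero to $W^+$. By (6), every column of $W$ meets $\operatorname{supp}u$. Hence $|F(u,v)|\ge2\|v\|_0\ge t$, and $F(u,v)$ is a knot.

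The claim therefore applies with $b=1$. There are at most $ns4^s$ pairs $(R,W)$. Except with probability $ns4^se^{-T/18}$, all these matrices have independent rows under $\sigma_1$, and hence under each of its refinements. Fix such a $\sigma_1$.

**Step 4: The second bits.** Let $X$ consist of any $n$ rows of $\mathbf M$ under a refinement of $\sigma_1$. The first $n$ rows of $\mathbf M$ are triangular with nonzero diagonal, so $\mathbf M$ has rank $n$ and $X$ has rank at least $n-s$.

Suppose that $X$ is singular. Let $u$ be a nonzero left kernel vector, extended by zero to all $m$ rows. Choose a nonzero right kernel vector $v$ whose support lies in a shortest possible interval $W$, and put $t=|W|$. Consecutive elements of $\operatorname{supp}v$ differ by at most $s$, since otherwise $v$ would split into two kernel vectors. Thus every row of $W^+$ meets $\operatorname{supp}v$.

By (6), applied to all $n$ columns, $u$ is nonzero on $J^+$ for every interval $J$ of columns. By Step 3, it then has more than $|J|/2$ nonzero entries on $J^+$ whenever $|J|\le s$.

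- If $t\le s$, this gives more than $t/2$ nonzero entries on $W^+$.
- If $t>s$, then $W^+$ contains $\lfloor(t+s)/(2s)\rfloor\ge t/(4s)$ disjoint sets $J^+$ with $|J|=s$. These give at least $t/8$ nonzero entries.

In both cases $|F(u,v)|\ge t/4$, so $F(u,v)$ is a knot.

The claim now applies with $b=2$ to each of the $\binom mn\le(n+1)^s$ choices of rows. Both $ns4^s$ and $(n+1)^s$ are at most $e^{4s\sqrt n}\le e^{T/36}$. Together with (4) and $T=\Theta(k)$, this gives

$$P_f(S)\le O\!\left(\frac{ns^2}{k^2}\right)+2e^{-T/36}=O\!\left(\frac{ns^2}{k^2}\right).\qquad∎$$
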